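\documentclass[12pt, letterpaper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage[margin=1in]{geometry}

\def\EE{\mathbb{E}}
\def\Ehat{\widehat{\mathbb{E}}}
\def\X{\boldsymbol{X}}
\def\bA{\mathbf{A}}
\def\bB{\boldsymbol{B}}
\def\bb{\boldsymbol{b}}
\def\balpha{\boldsymbol{\alpha}}
\def\bbeta{\boldsymbol{\beta}}
\def\bgamma{\boldsymbol{\gamma}}
\def\btheta{\boldsymbol{\theta}}
\def\bnu{\boldsymbol{\nu}}
\def\bPhi{\boldsymbol{\Phi}}
\def\Asc{\mathcal{A}}
\def\Esc{\mathcal{E}}
\def\Fsc{\mathcal{F}}
\def\Nsc{\mathcal{N}}
\def\Qsc{\mathcal{Q}}
\def\Xsc{\mathcal{X}}
\def\muhat{\widehat{\mu}}
\def\Dhat{\widehat{D}}
\def\trans{^{\scriptscriptstyle \sf T}}
\def\subOR{_{\sf \scriptscriptstyle OR}}
\def\subDR{_{\sf \scriptscriptstyle DR}}
\def\subTAD{_{\sf \scriptscriptstyle TAD}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
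\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{The Price of Double Robustness under a Wrong Propensity Score: Variance Reduction is Equivalent to Specification Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When the outcome regression (OR) model is correct, the doubly robust (DR) estimator of a mean under covariate shift has a larger variance than efficient regression imputation. Lyu and Liu (2023) removed part of this excess when the propensity score (PS) model is wrong. We determine how much of it can be removed by any estimator that stays asymptotically unbiased under either model. The fraction that remains is at best the second moment of a statistic that uses no outcomes and has mean one under the PS model. Every such statistic is realized by a {\bf T}est {\bf A}ugmented {\bf D}oubly robust (TAD) estimator. For estimators that lose nothing when both models hold, the attainable reductions are exactly the power functions of PS specification tests with vanishing size. For a misspecification of size $\delta$ in a sieve of dimension $k$, the minimax remaining fraction is asymptotically $\exp\{-n^2\delta^4/(2k)\}$. A fixed misspecification therefore allows the whole excess to be removed when $k=o(n^2)$, whereas the dual problem of a wrong OR model can allow no improvement once $k\gg n$. For one omitted interaction among $M$ candidates, there is a sharp threshold at $n\delta^2=2\log M$. If learning parity with noise is hard, polynomial-time DR estimators can be less efficient than unrestricted ones by an arbitrarily large factor. We also find the optimal basis for the estimator of Lyu and Liu.
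\end{abstract}

\section{Introduction}

\subsection{Background}

A doubly robust (DR) estimator combines a propensity score (PS) model with an outcome regression (OR) model and remains valid if one of them is correct \citep{rrz,bang}. This protection has a cost. Under a correct OR model, efficient regression imputation has a smaller variance, often by a wide margin \citep{kang,tan07}. If the PS model is wrong, the excess variance pays for validity under a model that does not hold.

\cite{lyu} showed that some of the excess can be recovered without giving up double robustness. Their propensity score augmented DR (PAD) estimator adds a linear combination of basis functions $\bPhi$ to the PS weights. They left open the best choice of $\bPhi$ and the use of sieve or high-dimensional sparse bases. Behind these problems is a question that does not refer to any one construction: how much of the excess can a DR estimator recover, and under which misspecifications? This paper answers that question.

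\subsection{Problem Setup}

We observe $n$ independent copies of $O=(W,\Delta,\Delta Y)$. Here $W$ collects all covariates, $\Delta=1$ marks the labeled source population, and $\Delta=0$ marks the unlabeled target population. The outcome $Y$ is independent of $\Delta$ given $W$. The estimand is $\mu_0=\EE(Y\mid\Delta=0)$, which is also the counterfactual mean in the average treatment effect on the treated. Write
\[
p=\Pr(\Delta=0),\quad \pi=\Pr(\Delta=1\mid W),\quad r_0=(1-\pi)/\pi,\quad m_0=\EE(Y\mid W).
\]
The working models use a vector $\X=\boldsymbol{x}(W)\in\mathbb{R}^d$ whose first entry is $1$.
\begin{enumerate}
\item[(PS)] $r_0=\exp(\X\trans\bgamma)$ for some $\bgamma$; equivalently, $\pi=\pi_{\bgamma}:=\{1+\exp(\X\trans\bgamma)\}^{-1}$.
\item[(OR)] $m_0=g(\X\trans\balpha)$ for some $\balpha$, where $g$ is a known link with derivative $\dot g$.
\end{enumerate}
One may have $W=\X$. In general $W$ can contain further variables, and its space and law can change with $n$. We call $\Xsc=(W_i,\Delta_i)_{i\le n}$ the covariate data and denote the law of $(W,\Delta)$ by $Q$. Whether the PS model is correct depends on $Q$ alone.

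\subsection{Related literature}

Most work on efficiency under misspecification concerns a correct PS and a wrong OR model \citep{cao,tan10,rotnitzky,shu}. For the opposite case, \cite{guo} observed that a wrong PS model can either raise or lower the variance of the standard DR estimator, and \cite{lyu} constructed PAD. These papers analyze particular estimators or optimize within a chosen family. They do not bound all DR estimators. \cite{rr01} discussed efficiency when both models hold, as well as goodness-of-fit checks for them. \cite{lmr} studied admissibility in structure-agnostic models, where the nuisance functions are restricted by error bounds.

Choosing an estimator after a test goes back to \cite{bancroft}, and it is elementary that a consistent test of the PS model permits a switch to imputation. Our main concerns are the converse and the exact amount gained when no test is consistent. \cite{bickel}, \cite{lumley} and \cite{aks} study the bias incurred by trusting a nearly correct model, whereas we allow no first-order bias under either model. \cite{chen} proved that a regular model is locally testable exactly when imposing it can improve efficiency. There the gain comes from a restriction that is true, and here it comes from one that is false. Extracting an auxiliary statistic from a given estimator follows the spirit of \cite{klaassen}.

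We use several established tools. These are covariance bounds for unbiased estimation \citep{barankin}, orthogonal scores with cross-fitting \citep{dml}, quadratic specification statistics \citep{zheng}, and the priors of minimax testing \citep{ingster}. The detection scales $k^{1/4}n^{-1/2}$ and $(2\log M/n)^{1/2}$ are classical for testing. Deriving statistical lower bounds from a hardness assumption follows \cite{berthet}.

\subsection{Our contribution}

Call the \emph{price} of a DR estimator the fraction of the excess variance that it retains. Imputation has price $0$ and the standard DR estimator has price $1$. Theorem \ref{thm:1} describes all attainable prices at once, with no structure imposed on the true PS. The best ones are the functions $Q\mapsto\EE_Qu^2$, where $u$ depends only on the covariate data and has mean one whenever the PS model holds. Consequently, variance can be reduced exactly when the misspecification can be detected. It need not be estimated or corrected.

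Theorem \ref{thm:2} gives the exact minimax price for sieve misspecifications, including the full trade-off with the variance under two correct models. Theorem \ref{thm:3} gives a sharp threshold for a sparse misspecification and shows that the best asymptotic variance can depend on computing power. Proposition \ref{prop:pad} finds the optimal basis for PAD. Appendix \ref{app:dual} shows that the problem of a wrong OR model is not symmetric to ours.

\section{Method}

\subsection{Doubly robust estimator}

Let $\Ehat$ be the sample mean and $\widehat p=\Ehat(1-\Delta)$. Estimate the working models from
\begin{equation}
\Ehat\X(\Delta-\pi_{\bgamma})=\mathbf{0},\qquad \Ehat\Delta\X\{Y-g(\X\trans\balpha)\}=\mathbf{0}.
\label{eq:ee}
\end{equation}
Denote the roots by $\widehat\bgamma,\widehat\balpha$ and the population roots by $\bar\bgamma,\bar\balpha$. The imputation estimator is $\muhat\subOR=\widehat p^{-1}\Ehat(1-\Delta)g(\X\trans\widehat\balpha)$, and the standard DR estimator is
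\[
\muhat\subDR=\muhat\subOR+\Dhat,\qquad \Dhat=\widehat p^{-1}\Ehat\Delta\exp(\X\trans\widehat\bgamma)\{Y-g(\X\trans\widehat\balpha)\}.
\]
We write $[x]_a$ for $x$ clipped to $[-a,a]$, and put $s_{\bgamma}=\{\pi_{\bgamma}(1-\pi_{\bgamma})\}^{1/2}$. A statistic is set to zero on samples where it is undefined. As we assume $|Y|\le1$, every final estimator of $\mu_0$ is clipped to $[-2,2]$.

\subsection{Excess variance under correct OR model}

Suppose the OR model is correct. Let $\epsilon=Y-m_0$, $v=\Var(Y\mid W)$ and $\bar r=\exp(\X\trans\bar\bgamma)$. In population least squares on $\X$ with weights $\Delta\dot g(\X\trans\bar\balpha)$, let $w$ be the fitted value of $r_0$. Let $\rho_0$ and $\rho$ be the residuals of $r_0$ and $\bar r$. The influence functions of $\muhat\subOR$ and $\Dhat$ are
\[
\psi\subOR=p^{-1}\{(1-\Delta)(m_0-\mu_0)+\Delta w\epsilon\},\qquad \psi_D=p^{-1}\Delta\rho\epsilon.
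\]
Define $\langle a_1,a_2\rangle=p^{-2}\EE(\Delta a_1a_2v)$, with norm $\|\cdot\|_v$. When $v$ is proportional to $\dot g(\X\trans\bar\balpha)$, we have $\EE\psi\subOR\psi_D=\langle w,\rho\rangle=0$. The asymptotic variance of $\muhat\subDR$ is then
\[
V\subDR=V\subOR+\tau^2,\qquad V\subOR=\EE\psi\subOR^2,\qquad \tau^2=\EE\psi_D^2=\|\rho\|_v^2.
\]
The term $\tau^2$ is the excess that we wish to remove.

\subsection{TAD estimator}

The idea is to replace $\Dhat$ by $u\Dhat$. The multiplier $u$ is computed from covariate data, has mean one under the PS model, and is small when that model fits badly. For $\btheta=(\balpha,\bgamma,\bb,\bnu)$, let
\[
\psi(O;\btheta)=\Delta\{\exp(\X\trans\bgamma)-\X\trans\bb\}\{Y-g(\X\trans\balpha)\}-\bnu\trans\X(\Delta-\pi_{\bgamma}).
\]
The choice of $\bb$ and $\bnu$ in Algorithm \ref{alg:1} makes this score insensitive to the estimation of $\btheta$. By \eqref{eq:ee}, its sample mean is still $\widehat p\Dhat$.

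\begin{algorithm}[htb!]
\caption{\label{alg:1} Test Augmented Doubly robust (TAD) estimation}
\begin{algorithmic}
\State [Step 1] Complete $\widehat\btheta$ by solving the linear equations
\begin{gather*}
\Ehat\Delta\dot g(\X\trans\widehat\balpha)\X\{\exp(\X\trans\widehat\bgamma)-\X\trans\bb\}=\mathbf{0},\\
\Ehat s^2_{\widehat\bgamma}\X\X\trans\bnu=\Ehat\Delta\exp(\X\trans\widehat\bgamma)\X\{Y-g(\X\trans\widehat\balpha)\}.
\end{gather*}
\State [Step 2] Fix $J\ge2$. Form folds $\Fsc_1,\ldots,\Fsc_J$ of size $\ell=\lfloor n/(J+1)\rfloor$, and put the other observations in $\Fsc_0$. Compute $\Dhat$ entirely from $\Fsc_0$, call it $\Dhat_0$, and set $G=1\{n^{1/2}|\Dhat_0|\le J\}$.
\State [Step 3] For $j=1,\ldots,J$, let $u_j$ be the multiplier evaluated on the $(J-1)\ell$ pairs $(W_i,\Delta_i)$ outside $\Fsc_0\cup\Fsc_j$.
\State [Step 4] Return
\[
\muhat\subTAD=\muhat\subDR+\frac{G}{n\widehat p}\sum_{j=1}^J(u_j-1)\sum_{i\in\Fsc_j}\psi(O_i;\widehat\btheta).
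\]
\end{algorithmic}
\end{algorithm}

\paragraph{Correct PS model.} The indicator $G$, the multiplier $u_j$ and the fold $\Fsc_j$ are independent. Since $u_j-1$ has mean zero, the added term causes no first-order bias, whatever $m_0$ is. The indicator switches the term off when imputation is badly biased, which keeps the variance bounded.

\paragraph{Correct OR and wrong PS.} The score now has mean zero given the covariate data, so any multiplier preserves unbiasedness. For large $J$, the estimator has variance close to $V\subOR+\tau^2\EE u^2$. In the language of PAD, the weight $\bar r$ is augmented by $(u-1)\rho$. This one direction suffices, and the true PS need not be estimated to find it.

When $u=1-\varphi$ for a test $\varphi$ whose size tends to zero, no splitting is needed. We then use
\begin{equation}
\muhat_\varphi=\muhat\subDR-\varphi\,[\Dhat]_{\omega_nn^{-1/2}},
\label{eq:pre}
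\end{equation}
where $\omega_n\le\log n$ diverges so slowly that $\omega_n^2$ times the size tends to zero.

\section{Asymptotic analysis}

\begin{assumption}\label{asu:1}
The dimension $d$ is fixed, $\|\X\|$ is bounded by a fixed constant, and $|Y|\le1$. The link $g$ is twice continuously differentiable with $\dot g>0$.
\end{assumption}

\begin{assumption}\label{asu:2}
For a constant $K$, we have $K^{-1}\le\pi\le1-K^{-1}$, the smallest eigenvalue of $\EE\X\X\trans$ is at least $K^{-1}$, and $\bar\balpha,\bar\bgamma$ exist with norms at most $K$.
\end{assumption}

\begin{assumption}\label{asu:3}
Risks are compared at a conditional law $q_*$ of $Y$ given $W$ with mean $g(\X\trans\balpha_*)$ and variance $\sigma^2\dot g(\X\trans\balpha_*)$, where $\balpha_*$ and $\sigma>0$ are fixed.
\end{assumption}

\begin{remark}
Assumption \ref{asu:3} covers every correct logistic model for a binary outcome and every homoscedastic linear model. Double robustness is required, and proved, without it. No smoothness of $\pi$ or $m_0$ is assumed. Below, ``uniformly'' means uniformly over the laws satisfying Assumption \ref{asu:2}, for each fixed $K$.
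\end{remark}

Let $R_n(Q)=n\EE(\muhat-\mu_0)^2$ be the risk of $\muhat$ under $Q$ and $q_*$. The quantities $V\subOR$, $V\subDR$ and $\tau^2$ are evaluated at the same law.

\begin{definition}\label{def:dr}
An estimator, possibly randomized, is \emph{DR} if $n^{1/2}\EE(\muhat-\mu_0)\to0$ and $n\EE(\muhat-\mu_0)^2=O(1)$ uniformly over the laws at which the PS or the OR model is correct. It is \emph{locally efficient} if also $R_n(Q)\le V\subDR+o(1)$ uniformly over PS-correct $Q$.
\end{definition}

\begin{definition}
A \emph{multiplier} is a function $u$ of the covariate data such that $|u|\le\log n$, $\EE_Qu^2=O(1)$ uniformly, and $\EE_Qu\to1$ uniformly over PS-correct $Q$. A \emph{specification test} is a $\{0,1\}$-valued function $\varphi$ of the covariate data such that $\EE_Q\varphi\to0$ uniformly over PS-correct $Q$.
\end{definition}

Definition \ref{def:dr} is a uniform version of the usual centered root-$n$ limit. It does not require asymptotic linearity or normality. All proofs are in Appendix \ref{app:proof}.

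\begin{theorem}\label{thm:1}
Under Assumptions \ref{asu:1}--\ref{asu:3}, the following hold with $o(1)$ terms that are uniform in $Q$.
\begin{enumerate}
\item[(i)] {\bf Every DR estimator yields a multiplier.} Let $\muhat$ be DR and $\eta>0$. With conditional moments computed under $q_*$,
\[
u=\left[\frac{n\Cov(\muhat,[\Dhat]_1\mid\Xsc)+\eta}{n\Var([\Dhat]_1\mid\Xsc)+\eta}\right]_{\log n}
\]
is a multiplier, and $R_n(Q)\ge V\subOR+\tau^2\EE_Qu^2-\eta-o(1)$.

\item[(ii)] {\bf Every multiplier yields a DR estimator.} For any multiplier $u$ based on $(J-1)\ell$ observations, $\muhat\subTAD$ is DR and
\[
R_n(Q)\le V\subOR+\tau^2\EE_Qu^2+C/J+o(1),
\]
where $C$ does not depend on $J$ or $u$.

\item[(iii)] {\bf Variance reduction equals power.} For every locally efficient DR estimator there is a specification test $\varphi$ such that
\[
V\subDR-R_n(Q)\le\tau^2\,\EE_Q\varphi+o(1).
\]
Conversely, for every specification test $\varphi$, the estimator \eqref{eq:pre} is DR, is locally efficient, and attains equality.
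\end{enumerate}
\end{theorem}

Parts (i) and (ii) match up to an arbitrarily small error and an arbitrarily small fraction of the sample. The multiplier in (i) has a simple meaning. Hold the covariate data fixed, simulate outcomes from $q_*$, and regress the estimator on the correction $\Dhat$. The slope is $u$.

Fix $K$, and let $\Qsc_n(K)$ be the laws $Q$ that satisfy Assumption \ref{asu:2} and have $\tau^2\ge K^{-1}$. Let $\Nsc_n$ be its PS-correct members. The \emph{price} of an estimator is $\Pi_n(Q)=\{R_n(Q)-V\subOR\}/\tau^2$. For a family $\Asc_n\subset\Qsc_n(K)$ of misspecifications and $\lambda\ge0$, put
\[
\Pi^*_\lambda=\inf_{\muhat\text{ DR}}\ \limsup_{n\to\infty}\Big\{\sup_{Q\in\Asc_n}\Pi_n(Q)+\lambda\sup_{Q\in\Nsc_n}\Pi_n(Q)\Big\}.
\]
Thus $\Pi_0^*$ is the minimax price, and $\lambda>0$ also charges for the variance under two correct models.

\begin{corollary}\label{cor:1}
Let $\Asc_n\subset\Qsc_n(K)$ be arbitrary. If a specification test has power tending to one uniformly on $\Asc_n$, then $\Pi_0^*=0$. If $\Pi_0^*<1$, then for any integers $b_n\to\infty$ such a test exists based on $nb_n$ observations.
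\end{corollary}

So if any fixed fraction of the excess can be removed with $n$ observations, all of it can be removed with a sample of any larger order.

We next compute the price for a sieve. Let $\bPhi=(\Phi_1,\ldots,\Phi_k)\trans$ be functions of $W$ with $\sum_j|\Phi_j|\le Kk^{1/2}$. Examples are normalized indicators of $k$ equally likely cells and compactly supported wavelets. Define the standardized PS error and its coefficients by
\[
f=(\pi-\pi_{\bar\bgamma})/s_{\bar\bgamma},\qquad\bbeta=\EE\bPhi f.
\]
For $\delta=\delta_n>0$, consider the errors of size at least $\delta$ of which the sieve captures a fixed share:
\begin{equation}
\Asc_n=\big\{Q\in\Qsc_n(K):\ \EE\bPhi\bPhi\trans=\mathbf{I},\ \|\bbeta\|\ge\delta,\ \EE f^2\le K\|\bbeta\|^2\big\}.
\label{eq:sieve}
\end{equation}
Estimators must still be DR at all laws, whether or not $\bPhi$ is orthonormal under them. Throughout, $\xi\sim{\rm N}(0,1)$.

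\begin{theorem}\label{thm:2}
Suppose Assumptions \ref{asu:1}--\ref{asu:3} hold, $k\to\infty$, $k=o(n^2)$, and $n\delta^2/(2k)^{1/2}\to h\in[0,\infty]$. Suppose also that some PS-correct $Q_0\in\Qsc_n(K/2)$ has $\EE\bPhi\bPhi\trans=\mathbf{I}$. For the family \eqref{eq:sieve}:
\begin{enumerate}
\item[(i)] {\bf Exact price.} If $h<\infty$, then for every $\lambda\ge0$,
\[
\Pi_\lambda^*=\left\{\EE\frac{1}{\lambda+\exp(h\xi-h^2/2)}\right\}^{-1}.\qquad\text{In particular,}\quad\Pi_0^*=e^{-h^2}.
\]
\item[(ii)] {\bf All or nothing under local efficiency.} If $h<\infty$, every locally efficient DR estimator has $\sup_{\Asc_n}\Pi_n\ge1-o(1)$. If $h=\infty$, there is one with $\sup_{\Asc_n}\Pi_n\to0$.
\end{enumerate}
\end{theorem}

The optimal multiplier is explicit. Let $\widehat e_i=(\Delta_i-\pi_{\widehat\bgamma}(W_i))/s_{\widehat\bgamma}(W_i)$ be the Pearson residuals, and set
\begin{equation}
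S=\sum_{i,l}A_{il}\widehat e_i\widehat e_l,\qquad A_{il}=\frac{\bPhi(W_i)\trans\bPhi(W_l)}{n(2k)^{1/2}}1\{i\ne l\}.
\label{eq:S}
\end{equation}
With $\bA=(A_{il})$, let $\Esc$ be the observable event $|2\tr\bA^2-1|+\tr\bA^4\le(k^{-1}+n^{-1}+kn^{-2})^{1/4}$. For $\lambda>0$, take $u=1$ off $\Esc$ and $u=F_\lambda(S)$ on $\Esc$, where
\begin{equation}
F_\lambda(z)\propto\{\lambda+\exp(hz-h^2/2)\}^{-1},\qquad\EE F_\lambda(\xi)=1.
\label{eq:F}
\end{equation}

Our last family has a single omitted interaction. Fix a PS-correct law of $(\X,\Delta)$ with parameter $\bgamma_0$ and $\tau>0$. Let $W=(\X,\bB)$, with $\bB$ uniform on $\{-1,1\}^q$ and independent of $\X$. For nonempty $I\subset\{1,\ldots,q\}$, let $\chi_I=\prod_{j\in I}B_j$, and let $Q_I$ have
\[
\pi=\pi_{\bgamma_0}+\delta s_{\bgamma_0}\chi_I,\qquad\text{where}\quad 0<2\delta s_{\bgamma_0}\le\min(\pi_{\bgamma_0},1-\pi_{\bgamma_0}).
\]
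Let $\Asc_n$ consist of $M$ such laws, and let $Q_0$ be the law with $\delta=0$. They all give $(\X,\Delta)$ the same distribution, so they share $\mu_0$, $V\subOR$ and $V\subDR$. Take $K$ large enough that they lie in $\Qsc_n(K)$.

The computational statement uses the following form of the hypothesis that learning parity with noise is hard \citep{bfkl,bkw}.
\begin{enumerate}
\item[(LPN)] Fix $c\in(0,1)$, let $q=\lceil n^c\rceil$, and draw a hidden subset $I$ uniformly. Consider $n$ independent pairs $(\bB_i,a_i)$ with $a_i\in\{-1,1\}$ and $\EE(a_i\mid\bB_i)=\chi_I(\bB_i)/2$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing them from pairs in which the $a_i$ are independent fair signs.
\end{enumerate}

\begin{theorem}\label{thm:3}
Suppose Assumptions \ref{asu:1}--\ref{asu:3} hold, $M\to\infty$ and $\log M=o(n)$.
\begin{enumerate}
\item[(i)] {\bf Sharp threshold.} If $\limsup n\delta^2/\log M<2$, then $\Pi_0^*=1$. If $\liminf n\delta^2/\log M>2$, then $\Pi_0^*=0$, and a locally efficient DR estimator attains it.
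\item[(ii)] {\bf Computational price.} Let $\delta$ be fixed, let $q=\lceil n^c\rceil$ with $c\in(0,1)$, and include all nonempty $I$. Take the law of $(\X,\Delta,Y)$ from Section \ref{sec:ex} and $\delta$ rational. By (i), some DR estimator has risk $V\subOR+o(1)$ on $\Asc_n$. Under (LPN), every polynomial-time DR estimator satisfies $M^{-1}\sum_IR_n(Q_I)\ge V\subDR-o(1)$.
\end{enumerate}
\end{theorem}

Finally, we return to PAD. Following \cite{lyu}, we consider a fixed law and a correct variance model, and we compute the price from the asymptotic variance.

\begin{proposition}\label{prop:pad}
Suppose $\rho$ and $\rho_0$ are nonzero. The smallest price of PAD over all bases is
\[
\frac{\langle\rho,\rho_0\rangle^2}{\|\rho\|_v^2\|\rho_0\|_v^2}\ \ge\ 1-\frac{\|\bar r-r_0\|_v^2}{\tau^2}.
\]
It is attained when $\bPhi$ and the constant span $\X$, $\bar r$ and $r_0$.
\end{proposition}

Even with the true PS in its basis, PAD gains at most the squared size of the misspecification. By contrast, \eqref{eq:pre} removes the whole excess at every misspecification that its test detects. When $W=\X$, rejecting if $\sup_{\boldsymbol{x}}|\Ehat(\Delta-\pi_{\widehat\bgamma})1\{\X\le\boldsymbol{x}\}|>n^{-1/4}$ detects every fixed one; see \cite{santanna} for tests of this kind.

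\section{Numerical example}\label{sec:ex}

Let $\X=(1,x)\trans$ and $p=1/2$. Let $x$ be ${\rm Binomial}(b,1/3)$ in the source and ${\rm Binomial}(b,2/3)$ in the target, so that $r_0=2^{2x-b}$. Let $Y$ be an independent fair Bernoulli variable, fitted by logistic regression. The source second moments of $r_0$ and $w$ are $(3/2)^b$ and $1+b/2$. Hence
\[
V\subDR=\tfrac12(3/2)^b,\qquad V\subOR=\tfrac12(1+b/2).
\]
Their ratio is unbounded in $b$, so the gap in Theorem \ref{thm:3}(ii) can be any constant factor.

Now take $b=6$, add an independent covariate with $k$ equally likely levels, and perturb the PS across these levels. Table \ref{tab:1} evaluates Theorem \ref{thm:2} as $\lambda\downarrow0$ and $J\to\infty$. At $h=1.5$, about $89\%$ of the excess can be removed, although the 5\% test based on $S$ has power below one half. The last row shows what this extreme choice costs when both models are correct. A positive $\lambda$ moderates that cost, and the cost disappears when $h=\infty$ and \eqref{eq:pre} is used.

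\begin{table}[htb]
\centering
\caption{\label{tab:1} Limits for $b=6$, where $V\subOR=2$ and $V\subDR=5.70$. Entries come from the formulas, not from simulation.}
\begin{tabular}{@{}lccccc@{}}
\toprule
$h$ & 0 & 0.5 & 1 & 1.5 & 2\\ \midrule
Power of the 5\% test & 0.05 & 0.13 & 0.26 & 0.44 & 0.64\\
Minimax price $e^{-h^2}$ & 1.00 & 0.78 & 0.37 & 0.11 & 0.02\\
Risk under wrong PS & 5.70 & 4.88 & 3.36 & 2.39 & 2.07\\
Risk under correct PS, $V\subOR+\tau^2e^{h^2}$ & 5.70 & 6.74 & 12.04 & 37.06 & 203.76\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Theorem \ref{thm:1} changes the role of the augmentation basis. It only has to provide evidence against the PS model, and it need not approximate the true PS. Any upper or lower bound for testing that model thus becomes a result about DR efficiency. The dual problem behaves differently. Appendix \ref{app:dual} gives a setting with $n\ll k\ll n^2$ in which a wrong PS model allows the full gain and a wrong OR model allows none.

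The results have limits. They concern fixed-dimensional working models, bounded data and the variance structure in Assumption \ref{asu:3}. The lower bounds do not cover estimators that accept first-order bias under one of the models. TAD offers no protection when both models are wrong, because it approaches imputation when the PS model is rejected and $\Dhat$ is small. Theorem \ref{thm:3}(ii) is conditional on (LPN). Finally, for $0<h<\infty$ the optimal multiplier stays random in the limit, so the usual normal intervals do not apply. Finding the shortest DR confidence intervals in that regime remains open.

\clearpage
\appendix
\setcounter{proposition}{0}
\renewcommand{\theproposition}{A\arabic{proposition}}

\section{Dual problem with a wrong OR model}\label{app:dual}

Take $(\X,\Delta)$ and the constant $V\subDR=\EE(\Delta r_0^2)/(4p^2)$ from Section \ref{sec:ex}. Let $W=(\X,U)$, with $U$ uniform on $\{1,\ldots,k\}$ and independent of $\X$. Let $\zeta_1,\ldots,\zeta_k$ be signs, and fix a small $\delta>0$.

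Suppose first that the OR model is correct and $\pi=\pi_{\bgamma_0}+\delta s_{\bgamma_0}\zeta_U$, with signs that sum to zero. Theorem \ref{thm:2}(ii) then removes the whole excess whenever $k=o(n^2)$.

Suppose instead that $\pi=\pi_{\bgamma_0}$ and $Y$ is binary with $m_0=1/2+\delta\zeta_U$. When the average sign tends to zero, the standard DR estimator has limiting risk $V\subDR$. Its limiting influence function $\Delta r_0(Y-1/2)/p$ is correlated with the mean-zero variable $(\Delta-\pi)r_0\zeta_U$. Knowledge of the signs would therefore reduce the variance by a fixed amount. Without that knowledge, nothing can be gained.

\begin{proposition}
In the second setting, let the signs be independent and fair, and let $k/n\to\infty$. Every DR estimator satisfies $n\EE(\muhat-\mu_0)^2\ge V\subDR-o(1)$, where the expectation includes the signs.
\end{proposition}

\begin{proof}
Given the signs, perturb $m_0$ by $tn^{-1/2}r_0/(4p)$. The PS model stays correct, $\mu_0$ moves by $tn^{-1/2}V\subDR$, and the score is
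\[
a=\frac{\Delta r_0(Y-m_0)}{4p\,m_0(1-m_0)}.
\]
Put $T'=n^{1/2}(\muhat-1/2)$ and $Z=n^{-1/2}\sum_ia(O_i)$. Lemma \ref{lem:cov} below gives $\EE T'Z=V\subDR+o(1)$, uniformly in the signs and hence on average.

Let $Z'$ be the conditional mean of $Z$ given the data and the signs of all cells observed more than once. For an observation alone in its cell, Bayes' rule replaces $a$ by $\Delta r_0(Y-1/2)/p$, whose second moment is $V\subDR$. The other terms are unchanged and bounded, and their expected proportion is at most $n/k$. All terms are centered and uncorrelated, so $\EE Z'^2\le V\subDR+o(1)$. Since $\EE T'Z'=\EE T'Z$, the Cauchy--Schwarz inequality gives $\EE T'^2\ge V\subDR-o(1)$. Finally, $n\EE(\mu_0-1/2)^2=n\delta^2/k\to0$.
\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{B\arabic{equation}}
\renewcommand{\thelemma}{B\arabic{lemma}}

\section{Asymptotic justification}\label{app:proof}

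Uniform statements are proved along an arbitrary sequence of laws with $K$ fixed. Unless stated otherwise, $C$ may depend on $K$, $J$, $\eta$ and the fixed quantities in the assumptions. Write
\[
T=n^{1/2}(\muhat-\mu_0),\qquad Z\subOR=n^{1/2}\Ehat\psi\subOR,\qquad Z_D=n^{1/2}\Ehat\psi_D.
\]
Let $\bar\btheta$ be the population version of $\widehat\btheta$, and let $D=p^{-1}\EE\psi(O;\bar\btheta)$.

\subsection{Technical lemmas}

Write $A\approx B$ if $|A-B|\le Cn^{-1/2}\log n$ outside an event of probability at most $Cn^{-3}$.

\begin{lemma}\label{lem:exp}
Each of $n^{1/2}(\widehat\bgamma-\bar\bgamma)$, $n^{1/2}(\Dhat-D)$ and, if either model is correct, $n^{1/2}(\muhat\subDR-\mu_0)$ is $\approx n^{1/2}\Ehat a$ for some centered, uniformly bounded $a$. If the OR model is correct, then $D=0$, $\psi(O;\bar\btheta)=p\psi_D$, and the last two expansions are $Z_D$ and $Z\subOR+Z_D$. For each fold,
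\[
n^{-1/2}\sum_{i\in\Fsc_j}\psi(O_i;\widehat\btheta)\approx n^{-1/2}\sum_{i\in\Fsc_j}\psi(O_i;\bar\btheta).
\]
\end{lemma}

\begin{proof}
Let $\kappa_n=(\log n/n)^{1/2}$. By Hoeffding's inequality, any fixed number of sample or fold means of bounded variables lie within $C\kappa_n$ of their expectations, outside an event of probability $Cn^{-3}$. Work on the complement.

Up to sign, the functions in \eqref{eq:ee} are gradients of convex criteria. They are $O(\kappa_n)$ at the population roots, and the Hessians are bounded below on unit balls around those roots. Hence the sample roots exist, are unique, and have errors $O(\kappa_n)$. The linear systems in Step 1 are well conditioned, so $\|\widehat\btheta-\bar\btheta\|\le C\kappa_n$. Second derivatives are bounded near $\bar\btheta$. Every first-order Taylor expansion, with population derivatives as coefficients, thus has remainder $O(\kappa_n^2)$. This gives the linear expansions.

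The population value of $\muhat\subDR$ differs from $\mu_0$ by $p^{-1}\EE[\Delta(\bar r-r_0)\{m_0-g(\X\trans\bar\balpha)\}]$, which is zero under either model. Under the OR model, $\bar\bnu=\mathbf{0}$, and $\widehat\balpha$ has influence function $\{\EE\Delta\dot g(\X\trans\bar\balpha)\X\X\trans\}^{-1}\Delta\X\epsilon$. This yields $\psi\subOR$ and $\psi_D$.

Finally, the derivatives of $\EE\psi(O;\btheta)$ in $\bb$ and $\bnu$ vanish at $\bar\btheta$ by the population form of \eqref{eq:ee}. Those in $\balpha$ and $\bgamma$ vanish by the population form of Step 1. This proves the last display.
\end{proof}

Clipped estimators are bounded, so the exceptional event contributes $o(1)$ to their normalized bias and risk. In particular, $\muhat\subDR$ is DR and locally efficient.

\begin{lemma}\label{lem:cov}
Let $\muhat$ be DR. For each fixed $t\in(0,1]$, let $P$ and $P_t$ satisfy Assumption \ref{asu:2} with a common constant, and let one of the models be correct at each. Suppose that, for a centered, uniformly bounded $a$,
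\[
\|dP_t/dP-1-tn^{-1/2}a\|_\infty=O(n^{-1}),\qquad\mu_0(P_t)-\mu_0(P)=tn^{-1/2}c+O(n^{-1}).
\]
Then $\EE_P(TZ)=c+o(1)$, where $Z=n^{1/2}\Ehat a$.
\end{lemma}

\begin{proof}
Let $L_t$ be the likelihood ratio of the sample and $\iota=\EE a^2$. By independence, $\EE L_t^2=\exp(t^2\iota)+o(1)$ and $\EE L_tZ=t\iota+o(1)$. Therefore
\[
\EE(L_t-1-tZ)^2=\exp(t^2\iota)-1-t^2\iota+o(1)\le Ct^4+o(1).
\]
Asymptotic unbiasedness at both laws gives $\EE T(L_t-1)=tc+o(1)$. As $\EE T^2=O(1)$, we obtain $\limsup_n|\EE TZ-c|=O(t)$. Let $t\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $Q_0\in\Nsc_n$, and let $L_n$ be the density with respect to $Q_0^n$ of a mixture of the laws $Q^n$, $Q\in\Asc_n$. Suppose $L_n$ converges in distribution under $Q_0$ to $L>0$. Then every multiplier satisfies, for $\lambda\ge0$,
\[
\liminf_n\Big\{\sup_{Q\in\Asc_n}\EE_Qu^2+\lambda\EE_{Q_0}u^2\Big\}\ge\{\EE(\lambda+L)^{-1}\}^{-1}.
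\]
\end{lemma}

\begin{proof}
For $\lambda>0$, use $\EE_{Q_0}u\to1$ in the inequality
\[
(\EE_{Q_0}u)^2\le\EE_{Q_0}\{(\lambda+L_n)u^2\}\,\EE_{Q_0}(\lambda+L_n)^{-1}.
\]
Since $\EE_{Q_0}u^2=O(1)$, letting $\lambda\downarrow0$ gives the remaining case.
\end{proof}

\begin{lemma}\label{lem:S}
In the setting of Theorem \ref{thm:2}, put $h_Q=n\|\bbeta\|^2/(2k)^{1/2}$.
\begin{enumerate}
\item[(a)] For bounded, uniformly continuous $F$, we have $\EE[1_{\Esc}\{F(S)-\EE F(\xi)\}]\to0$ uniformly over PS-correct laws.
\item[(b)] Along any sequence in $\Asc_n\cup\{Q_0\}$, $\Pr(\Esc)\to1$. If $h_Q\to h'<\infty$, then $S$ converges in distribution to $\xi+h'$. If $h_Q\to\infty$, then $S/h_Q\to1$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following case of the theorem of \cite{dejong}. Let $z_i$ be independent, uniformly bounded variables with mean zero and variance one. Let $\mathbf{M}$ be symmetric with zero diagonal, $2\tr\mathbf{M}^2\to1$, and operator norm $\|\mathbf{M}\|\to0$. Then $z\trans\mathbf{M}z$ converges in distribution to $\xi$.

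\emph{Removing $\widehat\bgamma$.} Let $e$ be the vector of Pearson residuals at $\bar\bgamma$. Write $e_i=f_i+\varepsilon_i$, where $f_i=f(W_i)$. Given the $W_i$, the $\varepsilon_i$ are independent, bounded and centered. Their variances $\varsigma_i^2$ are bounded away from zero and satisfy $|\varsigma_i^2-1|\le C|f_i|$. Taylor expansion gives
\[
\widehat e-e=\dot e(\widehat\bgamma-\bar\bgamma)+R,\qquad\|R\|=O_p(n^{-1/2}),\qquad\|\widehat e-e\|=O_p(1).
\]
Because $\Delta_i$ is binary, each column of $\dot e$ has entries $a_i+b_i\varepsilon_i$, with $a_i$ and $b_i$ bounded functions of $W_i$. On $\Esc$, we have $\|\bA\|\to0$ and $\tr\bA^2=O(1)$. The conditional second moment of each entry of $n^{-1/2}\varepsilon\trans\bA\dot e$ is thus at most $C(\|\bA\|^2+n^{-1}\tr\bA^2)=o(1)$. Also $\|\bA\varepsilon\|=O_p(1)$, so $\varepsilon\trans\bA R=o_p(1)$. Lastly, $(\widehat e-e)\trans\bA(\widehat e-e)=o_p(1)$, while $f\trans\bA\varepsilon$ and $f\trans\bA(\widehat e-e)$ are $O_p(\|\bA f\|)$. Hence, on $\Esc$,
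\begin{equation}
S=f\trans\bA f+\varepsilon\trans\bA\varepsilon+O_p(\|\bA f\|)+o_p(1).
\label{eq:Sexp}
\end{equation}
Under the PS model, $f=0$ and $\varsigma_i=1$. Part (a) follows by applying de Jong's theorem given the $W_i$.

\emph{The event $\Esc$.} Assume $\EE\bPhi\bPhi\trans=\mathbf{I}$, and put $\kappa_{il}=k^{-1/2}\bPhi(W_i)\trans\bPhi(W_l)$. Then
\[
\EE\kappa_{12}^2=1,\quad\EE(\kappa_{12}^2\mid W_1)\le C,\quad\EE\kappa_{12}^4\le Ck,\quad\EE\kappa_{12}\kappa_{23}\kappa_{34}\kappa_{41}=k^{-1}.
\]
The U-statistic $2\tr\bA^2$ therefore has mean $1-n^{-1}$ and variance $O(n^{-1}+kn^{-2})$. Sorting the terms of $\tr\bA^4$ by whether they have four, three or two distinct indices gives $\EE\tr\bA^4=O(k^{-1}+n^{-1}+kn^{-2})$. So $\Pr(\Esc)\to1$.

\emph{The shift.} We have $\EE f\trans\bA f=(1-n^{-1})h_Q$ and $\EE(\kappa_{12}f_2\mid W_1)=k^{-1/2}\bPhi(W_1)\trans\bbeta$. As $f$ is bounded, the variance formula for U-statistics and direct expansion of $\|\bA f\|^2$ give
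\[
\Var(f\trans\bA f)+\EE\|\bA f\|^2\le C\left(n\|\bbeta\|^2/k+\EE f^2\right)\le Ch_Q\left(k^{-1/2}+k^{1/2}/n\right).
\]
Also $\varepsilon\trans\bA\varepsilon=O_p(1)$, so \eqref{eq:Sexp} settles the case $h_Q\to\infty$. If $h_Q$ is bounded, then $\EE f^2\to0$, and $\EE\sum_{i,l}A_{il}^2|\varsigma_i^2\varsigma_l^2-1|\le C\EE|f|\to0$. De Jong's theorem applies conditionally with $M_{il}=\varsigma_iA_{il}\varsigma_l$, and \eqref{eq:Sexp} gives the limit $\xi+h'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1} and Corollary \ref{cor:1}}

\begin{proof}[Proof of Theorem \ref{thm:1}(i)]
Let $P$ be the law given by $Q$ and $q_*$. Consider three paths, with densities relative to $P$ equal to
\begin{gather*}
1+tn^{-1/2}p^{-1}(1-\Delta)(m_0-\mu_0),\\
1+\Delta\epsilon\,v^{-1}\{g(\X\trans\balpha_*+tn^{-1/2}\sigma^2w/p)-m_0\},\qquad 1+tn^{-1/2}\psi_D.
\end{gather*}
For large $n$, these are laws satisfying Assumption \ref{asu:2} with constant $2K$. Indeed, the population roots move by $O(n^{-1/2})$, by the convexity argument of Lemma \ref{lem:exp}.

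The first path leaves $q_*$ unchanged. The second has regression function $g(\X\trans\balpha_*+tn^{-1/2}\sigma^2w/p)$, and $w$ is linear in $\X$. Both therefore stay in the OR model. Their scores are the two orthogonal terms of $\psi\subOR$. The corresponding derivatives of $\mu_0$ are $p^{-2}\EE(1-\Delta)(m_0-\mu_0)^2$ and $\langle r_0,w\rangle=\|w\|_v^2$, which sum to $V\subOR$. The third path leaves $Q$ unchanged and has derivative $\langle r_0,\rho\rangle$. This equals $\tau^2$ when the PS model is correct. Lemma \ref{lem:cov} gives
\begin{equation}
\EE TZ\subOR=V\subOR+o(1)\ \text{ for all }Q,\qquad\EE TZ_D=\tau^2+o(1)\ \text{ for PS-correct }Q.
\label{eq:cov}
\end{equation}

Define
\[
\Gamma=\EE\{(T-Z\subOR)^2\mid\Xsc\},\quad c=\EE\{(T-Z\subOR)Z_D\mid\Xsc\},\quad\tau_{\Xsc}^2=\EE(Z_D^2\mid\Xsc),
\]
and $\widetilde u=(c+\eta)/(\tau_{\Xsc}^2+\eta)$. By \eqref{eq:cov}, $\EE\Gamma=R_n-V\subOR+o(1)$. Since $c^2\le\tau_{\Xsc}^2\Gamma$, the Cauchy--Schwarz inequality in $\mathbb{R}^2$ gives
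\begin{equation}
(\tau_{\Xsc}^2+\eta)\widetilde u^2\le\Gamma+\eta.
\label{eq:cs}
\end{equation}
In particular, $\EE\widetilde u^2=O(1)$. The variables $\tau_{\Xsc}^2-\tau^2$ and $\EE(Z\subOR Z_D\mid\Xsc)$ are averages of $n$ independent, bounded, centered terms. Both are therefore $O(n^{-1/2})$ in $L_2$.

We now compare $u$ with $\widetilde u$. By Lemma \ref{lem:exp}, $n^{1/2}[\Dhat]_1-Z_D$ is $O(n^{-1/2}\log n)$ in $L_2$, and $\EE(Z_D\mid\Xsc)=0$. The scaled covariance and variance in the definition of $u$ thus differ from $c$ and $\tau_{\Xsc}^2$ by $O(n^{-1/2}\log n)$ in $L_1$. The map $(x,y)\mapsto[(x+\eta)/(y+\eta)]_{\log n}$ is $O(\log n)$-Lipschitz on $y\ge0$. Hence
\[
\EE\big|u-[\widetilde u]_{\log n}\big|=O(n^{-1/2}\log^2n).
\]
Both variables are bounded by $\log n$, so \eqref{eq:cs} implies
\begin{equation}
(\tau^2+\eta)\EE u^2\le R_n-V\subOR+\eta+o(1).
\label{eq:key}
\end{equation}
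This proves the risk bound and shows that $\EE u^2=O(1)$.

Clipping changes the mean of $\widetilde u$ by at most $\EE\widetilde u^2/\log n$. For PS-correct $Q$, \eqref{eq:cov} therefore gives
\[
(\tau^2+\eta)\EE u=\EE c+\eta+o(1)=\tau^2+\eta+o(1).
\]
The formula for $u$ does not involve $Q$, so $u$ is a multiplier.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(ii)]
If $G=1$, then $n^{1/2}|D|\le J+n^{1/2}|\Dhat_0-D|$. Lemma \ref{lem:exp} applied to $\Fsc_0$ thus gives $nD^2\Pr(G=1)=O(1)$. Put
\[
H=\sum_{j=1}^JG\,(u_j-1)\,p^{-1}n^{-1/2}\sum_{i\in\Fsc_j}\psi(O_i;\bar\btheta).
\]
The three random factors in each summand are independent. Each summand therefore has second moment at most $\Pr(G=1)\EE(u-1)^2(C+nD^2)=O(1)$, and mean
\[
\Pr(G=1)\,(\EE u-1)\,\ell n^{-1/2}D.
\]
This mean is zero under the OR model and $o(1)$ under the PS model.

Let $T^\circ$ be $H$ plus the linear expansion of $n^{1/2}(\muhat\subDR-\mu_0)$. Off the exceptional event of Lemma \ref{lem:exp}, the normalized error of $\muhat\subTAD$ before clipping differs from $T^\circ$ by at most $Cn^{-1/2}(1+|H|)\log^2n$. On this scale, clipping is a contraction that fixes $[-n^{1/2},n^{1/2}]$. It does not increase the second moment of $T^\circ$, and it changes the mean by at most $n^{-1/2}\EE(T^{\circ})^2$. So $\muhat\subTAD$ is DR, and $R_n\le\EE(T^{\circ})^2+o(1)$.

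Under $q_*$, we have $T^\circ=Z\subOR+Z_D+H$. Given $\Xsc$ and $\Fsc_0$, the errors $\epsilon_i$ outside $\Fsc_0$ are independent and centered. Only diagonal terms therefore contribute to $\EE H^2$ and $\EE H(Z\subOR+Z_D)$. With $\vartheta=\Pr(G=1)J\ell/n$, independence gives
\[
\EE H^2=\vartheta\tau^2\EE(u-1)^2,\qquad\EE H(Z\subOR+Z_D)=\vartheta\tau^2(\EE u-1).
\]
Thus $\EE(T^{\circ})^2=V\subOR+\tau^2\{\vartheta\EE u^2+1-\vartheta\}$. By Chebyshev's inequality and Lemma \ref{lem:exp}, $\Pr(G=0)\le(J+1)\tau^2/J^2+o(1)$. Hence $1-\vartheta\le C/J+o(1)$, with $C$ free of $J$ and $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(iii)]
Let $\muhat$ be locally efficient and $\eta\in(0,1)$. For PS-correct $Q$, \eqref{eq:key} gives $\EE u^2\le1+o(1)$. As $\EE u\to1$, it follows that $\EE(u-1)^2\to0$ uniformly. So $\varphi=1\{u<1-\eta\}$ is a specification test. For every $Q$, we have $\EE u^2\ge(1-\eta)^2(1-\EE\varphi)$. Substitute this in (i). By a diagonal argument over $\eta$ and integer $K$, we may let $\eta\to0$ slowly enough that all error terms still vanish. This proves the inequality.

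For the converse, a diagonal argument gives $\omega_n\to\infty$ with $\omega_n^2\EE_Q\varphi\to0$ uniformly over PS-correct $Q$. At those laws, $n\EE(\muhat_\varphi-\muhat\subDR)^2\to0$. Under the OR model, Lemma \ref{lem:exp} and the bounded fourth moments of $Z\subOR$ and $Z_D$ give
\[
n^{1/2}(\muhat_\varphi-\mu_0)=Z\subOR+(1-\varphi)Z_D+o(1)\quad\text{in }L_2.
\]
The leading term has mean zero. Under $q_*$, conditioning on $\Xsc$ as in part (i) shows that its second moment is $V\subOR+\tau^2(1-\EE\varphi)+o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
The first claim follows from Theorem \ref{thm:1}(iii), since (i) gives $\Pi_0^*\ge0$. If $\Pi_0^*<1$, then (i) with small $\eta$ provides a multiplier and $c>0$ such that $\sup_{\Asc_n}\EE u\le1-c$ for large $n$. Average $u$ over $b_n$ independent samples of size $n$, and reject when the average is below $1-c/2$. Both error probabilities vanish by Chebyshev's inequality.
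\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}

\begin{proof}
\emph{Upper bounds.} Let $0<h<\infty$ and $\lambda>0$. The function $F_\lambda$ in \eqref{eq:F} is positive, bounded, uniformly continuous and decreasing. Compute \eqref{eq:S} and $\Esc$ with $(J-1)\ell$ in place of $n$. This replaces the limiting shift $h$ by $h_J=h(J-1)/(J+1)$.

By Lemma \ref{lem:S}(a), the resulting $u$ is a multiplier. Since $\EE F_\lambda(\xi)^2\ge1$, it satisfies $\sup_{\Nsc_n}\EE u^2\le\EE F_\lambda(\xi)^2+o(1)$. Lemma \ref{lem:S}(b), applied along subsequences, and monotonicity give $\sup_{\Asc_n}\EE u^2\le\EE F_\lambda(\xi+h_J)^2+o(1)$. Apply Theorem \ref{thm:1}(ii) and let $J\to\infty$. With $L=\exp(h\xi-h^2/2)$,
\[
\Pi_\lambda^*\le\EE\{(L+\lambda)F_\lambda(\xi)^2\}=\{\EE(\lambda+L)^{-1}\}^{-1}.
\]
As $\Pi_0^*\le\Pi_\lambda^*$ and $\EE L^{-1}=e^{h^2}$, letting $\lambda\downarrow0$ gives $\Pi_0^*\le e^{-h^2}$.

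If $h=0$, use $\muhat\subDR$. If $h=\infty$, reject when $\Esc$ occurs and $S>\frac12n\delta^2/(2k)^{1/2}$. By Lemma \ref{lem:S}, this is a specification test with power tending to one on $\Asc_n$. Theorem \ref{thm:1}(iii) then applies.

\emph{Lower bounds.} Increasing $\delta$ shrinks $\Asc_n$, and the claimed bounds are continuous in $h$. It therefore suffices to treat $0<h<\infty$, in which case $\delta\to0$.

Let $\bgamma_0$ be the parameter of $Q_0$, and put $\delta'=\delta(1+k^{-1/4})$. For a uniform $\zeta\in\{-1,1\}^k$, set $f_\zeta=\delta'k^{-1/2}\zeta\trans\bPhi$. Let $Q_\zeta$ have the same law of $W$ as $Q_0$, and $\pi=\pi_{\bgamma_0}+s_{\bgamma_0}f_\zeta$. Define $Q'_\zeta$ in the same way using $f_\zeta-\mathsf{P}f_\zeta$, where $\mathsf{P}$ is the $L_2$ projection on the span of $s_{\bgamma_0}\X$. Then $Q'_\zeta$ has $\bar\bgamma=\bgamma_0$. Both perturbations are $O(\delta)$ in supremum norm, so $Q'_\zeta\in\Qsc_n(K)$ for large $n$.

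Since $\mathsf{P}$ has rank $d$, we have $\EE_\zeta\|\mathsf{P}f_\zeta\|_2^2\le d\delta'^2/k$. This has two consequences. First, with probability tending to one, $Q'_\zeta$ has $\delta\le\|\bbeta\|\le(\EE f^2)^{1/2}\le\delta'$ and so belongs to $\Asc_n$. Second, by the Hellinger bound for product measures, the average total variation distance between the sample laws under $Q_\zeta$ and $Q'_\zeta$ is at most $C(n\delta^2/k)^{1/2}\to0$.

Let $L_n$ be the density of the mixture of the $Q_\zeta^n$ with respect to $Q_0^n$. We have shown that it is within $o(1)$ in $L_1$ of the density of a mixture over $\Asc_n$. By Lemma \ref{lem:S}(b), $S$ converges to $\xi+h$ under either mixture and to $\xi$ under $Q_0$. Moreover, $dQ_\zeta/dQ_0=1+f_\zeta e$, where $e$ is the Pearson residual at $\bgamma_0$. For an independent copy $\widetilde\zeta$ of $\zeta$,
\[
\EE_{Q_0}L_n^2=\EE\big(1+\delta'^2\zeta\trans\widetilde\zeta/k\big)^n\le\cosh^k(n\delta'^2/k)\le\exp\{n^2\delta'^4/(2k)\}\to e^{h^2}.
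\]
For any bounded continuous $F$, it follows that
\[
\limsup_n\EE_{Q_0}\{L_n-F(S)\}^2\le e^{h^2}-2\EE F(\xi+h)+\EE F(\xi)^2=\EE\{L-F(\xi)\}^2.
\]
The right side can be made arbitrarily small, so $L_n$ converges in distribution to $L$. Lemma \ref{lem:mix} and Theorem \ref{thm:1}(i), with $\eta\downarrow0$, complete the proof of (i).

For (ii), any specification test has average power $\EE_{Q_0}\varphi L_n\le(\EE_{Q_0}\varphi\cdot\EE_{Q_0}L_n^2)^{1/2}\to0$. Hence $\inf_{\Asc_n}\EE_Q\varphi\to0$, and Theorem \ref{thm:1}(iii) gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}

\begin{proof}[Proof of Theorem \ref{thm:3}(i)]
Suppose $2<a<\liminf n\delta^2/\log M$. Reject when
\[
\max_In^{-1/2}\sum_i\widehat e_i\chi_I(\bB_i)>(a\log M)^{1/2}.
\]
Replacing $\widehat e$ by $e$ changes the maximum by at most $\|\widehat e-e\|=O_p(1)$. Under any PS-correct law, the variables $e_i\chi_I(\bB_i)$ are bounded, with mean zero and variance one. Bernstein's inequality and a union bound show that the maximum based on $e$ exceeds $t$ with probability at most $M\exp\{-t^2/(2+Ctn^{-1/2})\}$. As $\log M=o(n)$, the size tends to zero. Under $Q_I$, the $I$th statistic is $n^{1/2}\delta+O_p(1)$, so the power tends to one. Apply Theorem \ref{thm:1}(iii).

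Now suppose $n\delta^2\le(2-4c)\log M$ for some $c>0$, so that $\delta\to0$. The likelihood ratio of $Q_I^n$ to $Q_0^n$ is $L_I=\prod_i\{1+\delta e_i\chi_I(\bB_i)\}$. Under $Q_I$, its logarithm has mean $\{1+o(1)\}n\delta^2/2$ and variance $O(n\delta^2)$. Put $L_I'=L_I1\{L_I\le M^{1-c}\}$. By Chebyshev's inequality,
\[
\EE_{Q_0}(L_I-L_I')=Q_I^n(L_I>M^{1-c})\to0.
\]
Distinct nonempty parities are pairwise independent. So under $Q_0$, given $(\X_i,\Delta_i)_{i\le n}$, the $L_I$ are pairwise independent with mean one. The conditional variance of $M^{-1}\sum_IL_I'$ is then at most $M^{-c}$. Its conditional mean is at most one and has expectation tending to one. Hence $M^{-1}\sum_IL_I\to1$ in probability. Lemma \ref{lem:mix} and Theorem \ref{thm:1}(i) give $\Pi_0^*\ge1$, and $\muhat\subDR$ attains this value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}(ii)]
Let $\muhat$ be a polynomial-time DR estimator. Under $Q_0$, put $Z=Z\subOR+Z_D$. By \eqref{eq:cov}, $\EE TZ=V\subDR+o(1)$, while $\EE Z^2=V\subDR$. For a fixed integer $t$, H\"older's and Chebyshev's inequalities give
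\[
\EE|(T-[T]_t)Z|\le\|T\|_2\|Z\|_4\Pr(|T|>t)^{1/4}\le Ct^{-1/2}.
\]
Expanding $\EE([T]_t-Z)^2\ge0$ yields $\EE_{Q_0}[T]_t^2\ge V\subDR-Ct^{-1/2}-o(1)$.

Given pairs $(\bB_i,a_i)$ as in (LPN), generate independent $\X_i$. Draw $\Delta_i$ with success probability $\pi_{\bgamma_0}(\X_i)+2\delta s_{\bgamma_0}(\X_i)a_i$, and draw fair Bernoulli outcomes. This takes polynomial time, up to an exponentially small sampling error. The resulting covariate law is $Q_0$ if the $a_i$ are fair signs. It is $Q_I$ if they are noisy parities, except when $I$ is empty, which has probability $2^{-q}$. In both cases $\mu_0=1/2$.

Compute $T$ and output $1$ with probability $[T]_t^2/t^2$. By (LPN), the two acceptance probabilities differ by $o(1)$. Therefore
\[
M^{-1}\sum_IR_n(Q_I)\ge M^{-1}\sum_I\EE_{Q_I}[T]_t^2\ge V\subDR-Ct^{-1/2}-o(1).
\]
Let $t\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pad}}

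\begin{proof}
By Section 2.3 and Theorem 1 of \cite{lyu}, PAD has influence function $\psi\subOR+p^{-1}\Delta(\rho+a)\epsilon$ in our notation. The function $a$ minimizes the variance over the span of $\bPhi$ and the constant, subject to two conditions. The centering of the basis requires $\EE(1-\Delta)av=0$, that is, $\langle a,r_0\rangle=0$. The linear restriction requires $a$ to be orthogonal to $\X$.

The price is thus $\|\rho+a\|_v^2/\|\rho\|_v^2$, and the two conditions imply $\langle\rho+a,\rho_0\rangle=\langle\rho,\rho_0\rangle$. The Cauchy--Schwarz inequality gives the stated lower bound. Equality holds for
\[
a=\frac{\langle\rho,\rho_0\rangle}{\|\rho_0\|_v^2}\rho_0-\rho,
\]
which satisfies both conditions and lies in the span of $\X$, $\bar r$ and $r_0$. Finally, $\tau^2$ times one minus this price is the squared distance from $\rho$ to the line spanned by $\rho_0$. It is at most $\|\rho-\rho_0\|_v^2\le\|\bar r-r_0\|_v^2$.
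\end{proof}

\end{document}
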